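# Constant-Factor Agnostic Learning of Halfspaces under Unknown Selection Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agnostic learning of halfspaces when the examples come from an arbitrary subpopulation that makes up a $\sigma$-fraction of a Gaussian population. The selection rule is unknown, and so are the mean and covariance of the Gaussian. An adversary may also replace an $\eta$-fraction of the sample. Our main result is an algorithm with error $O(\mathrm{opt}+\eta)+\varepsilon$ and running time $\mathrm{poly}(d,1/\varepsilon,1/\sigma)$. The approximation factor is an absolute constant. Earlier fully polynomial-time learners for subpopulations lose polylogarithmic factors, even when $\eta=0$. The result extends to multiclass linear classifiers and to other light-tailed populations. For an unknown log-concave population, the same algorithm achieves a polylogarithmic factor. The proof rests on a decomposition lemma: every dense reweighting of a Gaussian sample can be efficiently split so that much of its weight lies in large pieces with bounded fourth moments.

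## 1 Introduction

Labels are often available only for a selected part of a population. A lender observes repayment only for approved applicants, and a hospital observes outcomes only for admitted patients. Even if the population is Gaussian, the selected part can have holes, thin layers and isolated clusters. When the selection rule is unknown, the parameters of the population cannot be recovered from the data [DGTZ18].

This is a difficulty for noise-tolerant learning. Let $\mathrm{opt}$ be the error of the best halfspace. Without distributional assumptions, error $O(\mathrm{opt})+\varepsilon$ is believed to be out of reach in polynomial time [Dan16]. It is achievable for Gaussian and log-concave features [ABL17, DKS18, DKTZ20, Zhe26]. Those results, however, rely on the distribution having enough mass near the decision boundary, and selection can remove that mass. Recently, [DKM26] gave agnostic learners for halfspaces on a part of a log-concave distribution. Their fully polynomial-time learner loses polylogarithmic factors in the error. This leaves the following question.

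*Can halfspaces be learned to error $O(\mathrm{opt})+\varepsilon$ in fully polynomial time on an arbitrary subpopulation of a Gaussian?*

**Our model.** We assume only that the feature distribution is at most $1/\sigma$ times some reference distribution $\mu$. This is the condition used in smoothed analysis of learning [HRS21]. The learner has no samples from $\mu$ and does not know its mean or covariance. Labels are arbitrary, and an adversary that sees the whole sample may replace an $\eta$-fraction of it.

**Our contributions.** We answer the question affirmatively (Theorem 4.1). The reference can be any Gaussian, or any affine image of an isotropic strongly log-concave distribution or of a subgaussian product distribution with bounded densities. The theorem holds for $k$-class linear classifiers, with a factor that does not depend on $k$.

For very small $\sigma$ we give a trade-off (Theorem 4.2). In time $\mathrm{poly}(N)$ the factor is $\widetilde O(u^2)$, where $u=1+\ln(1/\sigma)/\ln N$. For an arbitrary log-concave reference it is $\widetilde O(\ln^4(N/\sigma))$. Under the hardness assumption of [Dan16], some dependence on $\sigma$ is necessary (Proposition 4.5). Finally, the algorithm can certify its own guarantee, so the user does not have to trust the smoothness assumption (Theorem 6.1).

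**Techniques.** Smooth distributions remain smooth under bounded reweighting. By boosting, it therefore suffices to find a weak learner that tolerates a small constant rate of noise on every smooth distribution. This is easy if all linear functions have bounded kurtosis, because the labels then correlate with a linear function. Under a smooth distribution, however, almost all of the variance in a direction can come from a few mislabeled points.

We split the data recursively. At each node we whiten, find the quadratic form with the largest variance, and cut off its tail if the tail is heavy. The main task is to show that this does not shatter the data. To do so, we fit a Gaussian to every node and track the total log-likelihood. Cutting off a tail of relative weight $p\ge t^{-3}$ at distance $t$ gains $\Omega(pt)$ in log-likelihood. It adds only $O(p\ln t)$ to the entropy of the partition. Smoothness bounds the total gain by a logarithm, so the entropy is logarithmic and many pieces have inverse-polynomial weight. The reference distribution appears only in this analysis.

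## 2 Related Work

**Learning without selection.** For general distributions, the classical approximation factor is about $d$ [KL93]. Constant factors are known for homogeneous halfspaces under isotropic log-concave and related distributions [ABL17, DKTZ20], and for affine halfspaces under log-concave distributions [Zhe26]. Under the Gaussian, they are also known when the adversary can alter features [DKS18]. For $k$ classes under the Gaussian, [DIM26] obtain error $\widetilde O(k^{3/2}\sqrt{\mathrm{opt}})+\varepsilon$. Like them, we represent a multiclass hypothesis by pairwise comparisons.

**Learning on subpopulations.** Anti-concentration and tail bounds alone give error of order $\sqrt{\mathrm{opt}}$, up to logarithms and the anti-concentration parameter [FCG21]. In the realizable online setting, efficient learning with logarithmic dependence on $1/\sigma$ is possible [BS22].

The closest work is [DKM26, Section 7.5], on partial linear classifiers under log-concave distributions. It achieves $(1+c)\mathrm{opt}+\varepsilon$ in time quasi-polynomial in $1/\varepsilon$, and gives a faster variant with error $O(\mathrm{opt})+\varepsilon$. Its fully polynomial-time guarantee is $\widetilde O(\mathrm{opt})$ times the eighth power of a logarithm. For light-tailed references we remove all logarithmic factors. For general log-concave references our factor depends on $\ln d$, so the two bounds are incomparable.

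**Tools.** Combining smooth boosting with outlier removal and averaging goes back to [Ser03, KLS09]. See also [Fel10] for multiplicative guarantees from agnostic boosting. Finding heavy-tailed quadratic forms by an eigenvalue computation is due to [DKKLMS16], and [DKLPP23] use such forms to split data recursively for list-decodable covariance estimation. Related decompositions include outlier removal with a volume potential [DV04] and Forster decompositions [DKT21], whose guarantees degrade polynomially with $d$. Paying entropy for well-behaved pieces is also the theme of [Eld20]. What is new here is the bound on the fragmentation of the splitting procedure (Lemmas 5.2 and 5.3), which permits a constant kurtosis threshold.

## 3 Model

Let $D$ be a distribution on $\mathbb R^d\times[k]$ with feature marginal $D_X$. Write $\bar x=(1,x)\in\mathbb R^{d+1}$ and $\mathrm{Err}_D(h)=\Pr_D[h(x)\ne y]$. A linear classifier $W=(W_1,\dots,W_k)$ is correct on $(x,y)$ if $W_y\cdot\bar x>W_l\cdot\bar x$ for all $l\neq y$. Let $\mathrm{opt}$ be the infimum of the error over all $W$. The case $k=2$ is that of halfspaces with arbitrary thresholds.

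**Definition 3.1 (Smoothness).** $D_X$ is *$\sigma$-smooth* with respect to $\mu$ if $D_X(B)\le\mu(B)/\sigma$ for every measurable set $B$.

Equivalently, $D_X$ results from a possibly randomized selection rule that accepts a draw from $\mu$ with overall probability at least $\sigma$.

**Definition 3.2 (Light-tailed references).** A distribution is *$\beta$-light-tailed* if it is an invertible affine image of a distribution with mean $0$ and covariance $I$ that has one of the following properties:

1. its density is $e^{-U}$, where $U(x)-|x|^2/(2\beta)$ is convex;
2. its coordinates are independent, with subgaussian norms and densities at most $\beta$.

Every nondegenerate Gaussian is $1$-light-tailed. The uniform distribution on any parallelepiped is $O(1)$-light-tailed.

**Corruption model.** An *$\eta$-corrupted sample* is produced by drawing $n$ independent examples from $D$ and letting an adversary inspect them and replace at most $\eta n$ of them. This is nasty noise [BEK02]. The learner is not given $\eta$ or $\mathrm{opt}$.

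**Problem 1.** Given an $\eta$-corrupted sample, where $D_X$ is $\sigma$-smooth with respect to an unknown reference, efficiently find $h$ with $\mathrm{Err}_D(h)\le\alpha(\mathrm{opt}+\eta)+\varepsilon$ for a small factor $\alpha$.

The hypothesis $h$ need not be linear. We measure time in real arithmetic, with eigendecompositions and exponentials as primitives.

## 4 Theoretical Results

### 4.1 An Algorithm with a Constant Approximation Factor

**Theorem 4.1 (Main result).** For every $\beta$ there are a constant $C$ and an algorithm with the following guarantee. Suppose $D_X$ is $\sigma$-smooth with respect to some $\beta$-light-tailed distribution. Given $\sigma,\varepsilon,\delta$, the algorithm uses $\mathrm{poly}(d,k,1/\varepsilon,1/\sigma,\ln(1/\delta))$ time and $\eta$-corrupted examples. With probability at least $1-\delta$, it outputs $h$ such that
$$\mathrm{Err}_D(h)\le C(\mathrm{opt}+\eta)+\varepsilon .$$

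This is a special case of a trade-off governed by a budget $N$.

**Theorem 4.2 (Trade-off, and log-concave references).** Suppose $D_X$ is $\sigma$-smooth with respect to $\mu$. Let $N\ge C_0\max\{d,k,1/\varepsilon,\ln^5(1/\sigma)\}$ for a sufficiently large constant $C_0$. Given only $N$ and $\delta$, Problem 1 can be solved with probability at least $1-\delta$, using $\mathrm{poly}(N,\ln(1/\delta))$ time and examples, with the following factors.

1. If $\mu$ is $\beta$-light-tailed, then $\alpha=O(u^2\ln^2(2u))$, where $u=1+\ln(1/\sigma)/\ln N$. Here the constants depend on $\beta$.
2. If $\mu$ has a log-concave density, then $\alpha=\widetilde O(\ln^4(N/\sigma))$.

The analysis uses a single property of $D_X$: no Gaussian fits a noticeable part of it much better than one fixed Gaussian does.

**Definition 4.3 (Tameness).** $D_X$ is *$(r,\xi)$-tame* if there is a Gaussian density $g_0$ such that, for every Gaussian density $g$,
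$$\Pr_{x\sim D_X}[\ell_g(x)>r]\le\xi,\qquad\text{where }\ell_g=2\ln(g/g_0).$$

For example, suppose $D_X$ is $\sigma$-smooth with respect to $g_0$. Since $\mathbb E_{g_0}[g/g_0]=1$, Markov's inequality shows that $D_X$ is $(2\ln\frac1{\sigma\xi},\xi)$-tame for every $\xi$.

**Theorem 4.4 (Learning tame distributions).** Let $r\ge1$ and $N\ge\max\{d+1,k,r^2,N_0\}$, where $N_0$ is an absolute constant. Suppose $D_X$ is $(r,N^{-13})$-tame, and let $\Lambda\in[4,N]$ satisfy
$$\frac{\Lambda}{1+3\ln\Lambda}\ge\frac{240\,r}{\ln N}.\tag{1}$$
Run Algorithm 2 on $n=N^{O(1)}\ln(2/\delta)$ $\eta$-corrupted examples. It takes time $\mathrm{poly}(n)$, and with probability at least $1-\delta$ its output satisfies
$$\mathrm{Err}_D(h)\le513\Lambda^2(\mathrm{opt}+\eta)+1/N .$$

We now describe the algorithm. Given weights $w_i\ge0$ on the sample, drop the points of weight zero. For a set $V$ of points, let $m(V)$ be its share of the total weight. Let $\Pr_V$ and $\mathbb E_V$ refer to the weighted distribution on $V$, and put $\Sigma_V=\mathbb E_V[\bar x\bar x^\top]$.

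> **Algorithm 1 (Splitting tree).** Start with one node containing all points, and process each node $V$ as follows.
>
> 1. If $m(V)<1/N$ or $\Sigma_V$ is singular, discard $V$.
> 2. Put $z_V(x)=\Sigma_V^{-1/2}\bar x$. Find a symmetric matrix $A$ with $\|A\|_F=1$ that maximizes the variance of $q=z_V^\top Az_V$ on $V$. Let $b$ be a median of $q$ on $V$.
> 3. Check whether, for $(A,b)$ or for $(-A,-b)$, some $t\ge\Lambda$ satisfies $\Pr_V[q\ge b+t]\ge t^{-3}$. If so, split $V$ into $E=\{q\ge b+t\}$ and $F=V\setminus E$. Otherwise declare $V$ a *regular leaf*.

Step 2 is an eigenvector computation. In Step 3 it suffices to try the values of $q-b$ on the sample. Both children are nonempty and $m(E)\le m(V)/2$. In particular, the tree has at most $2n$ nodes.

Given signs $s_i\in\{\pm1\}$, each regular leaf $V$ defines a weak hypothesis. Call a split *negligible* if its child $E$ has less than an $N^{-18}$ share of the parent's weight. Let $R_V\subseteq\mathbb R^d$ be the region defined by $|z_V(x)|\le N^2$ and by the inequalities of the non-negligible splits on the path to $V$. Put
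$$u_V=\mathbb E_V\big[s\,z_V\,\mathbf 1\{|z_V|\le N^2\}\big],\qquad h_V(x)=\mathbf 1\{x\in R_V\}\,\frac{u_V\cdot z_V(x)}{N^2|u_V|},$$
with $h_V=0$ if $u_V=0$. Note that $|h_V|\le1$ everywhere.

> **Algorithm 2 (Boosting).** Maintain score functions $H_{jl}=-H_{lj}$ for distinct classes $j,l$, initially zero. Let $\omega=N^{-9}$, and repeat the following steps.
>
> 1. For each example $i$ and each class $l\ne y_i$, put
> $$\pi_{il}=\frac{e^{-H_{y_il}(x_i)}}{1+\sum_{l'\ne y_i}e^{-H_{y_il'}(x_i)}}.$$
> 2. For each pair $j<l$, set $(w_i,s_i)=(\pi_{il},+1)$ if $y_i=j$, set $(w_i,s_i)=(\pi_{ij},-1)$ if $y_i=l$, and set $w_i=0$ otherwise. Call the pair *heavy* if $\sum_iw_i\ge N^{-4}n$. Run Algorithm 1 for each heavy pair.
> 3. If some heavy pair has a regular leaf $V$ with $\frac1n\sum_iw_is_ih_V(x_i)\ge\omega$, choose one and add $\omega h_V$ to $H_{jl}$. Otherwise stop.
>
> The output $h$ predicts the class $j$ with $H_{jl}(x)>0$ for all $l\ne j$. If there is no such class, it predicts class $1$.

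### 4.2 Impossibility Results

The factor in Theorem 4.1 cannot be reduced to $1$, even for $\sigma=1$, assuming subexponential hardness of Learning with Errors [DKR23]. The next result shows that the dependence on $\sigma$ cannot be removed either.

**Proposition 4.5.** Fix $c\in(0,1]$ and $\alpha\ge1$, and let $k=2$ and $\eta=0$. Suppose error $\alpha\cdot\mathrm{opt}+\varepsilon$ is achievable in time $\mathrm{poly}(d,1/\varepsilon)$ for all marginals that are $e^{-d^c}$-smooth with respect to $\mathcal N(0,I)$. Then it is achievable in polynomial time for all marginals on the Boolean cube.

The latter is impossible under the random $K$-XOR refutation assumption of [Dan16].

## 5 Proofs

### 5.1 Proof of Theorem 4.4

Steps 1 and 2 show that Algorithm 1 places a constant share of the weight in regular leaves with little noise. Step 3 shows that each such leaf allows Algorithm 2 to continue. Step 4 deduces that the error is small when Algorithm 2 stops. Throughout, $N_0$ is sufficiently large, $\xi=N^{-13}$ and $\rho=1/(64\Lambda^2)$.

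#### 5.1.1 Preliminaries: Gaussian Fits to a Sample

An invertible affine change of coordinates changes each $z_V$ by an orthogonal map. We may therefore analyze the algorithm in coordinates where $g_0=\mathcal N(0,I)$.

For a positive definite $(d+1)\times(d+1)$ matrix $Y$, define
$$G(Y)=\operatorname{tr}Y-\ln\det Y-(d+1)\ \ge0 .$$
We use the scalar inequality $\lambda-1-\ln\lambda\ge\frac{(\lambda-1)^2}{2(1+|\lambda-1|)}$. Applied to the eigenvalues of $Y$, it gives
$$G(Y)\ge\tfrac14\|Y-I\|_F\quad\text{whenever }\|Y-I\|_F\ge1.\tag{2}$$

Let $U$ be a weighted set with $\Sigma_U$ nonsingular. Let $\ell_U$ denote $\ell_g$ for the Gaussian $g$ with the same mean and covariance as $U$. Explicitly,
$$\ell_U(x)=|\bar x|^2-\bar x^\top\Sigma_U^{-1}\bar x-\ln\det\Sigma_U .$$
Hence $\mathbb E_U\ell_U=G(\Sigma_U)$. More generally, if $\Sigma_{U'}$ is nonsingular, then
$$G(\Sigma_{U'})-\mathbb E_{U'}\ell_U=G\big(\Sigma_U^{-1/2}\Sigma_{U'}\Sigma_U^{-1/2}\big)\ge0.\tag{3}$$

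The sets $\{\ell_g>r\}$ are quadratic threshold sets, and these have VC dimension $O(d^2)$. By uniform convergence, with probability at least $1-\delta/3$, each of them contains at most $2\xi n$ points of the uncorrupted sample. We assume this event from now on. Call a sample point *typical* if the adversary did not replace it and $|\bar x|^2\le2N$.

**Lemma 5.1.** At most $2\xi n$ unreplaced points are not typical. Moreover, let $U$ consist of typical points with weights in $[0,1]$ that sum to at least $N^{-11}n$. Then $\Sigma_U$ is nonsingular and $G(\Sigma_U)\le2r$.

*Proof.* For $g=\mathcal N(0,2I)$ we have $\ell_g(x)=|x|^2/2-d\ln2$. Thus $\ell_g(x)\le r$ implies $|\bar x|^2\le1+2d\ln2+2r\le2N$. This proves the first claim.

Every affine hyperplane lies in some set $\{\ell_g>r\}$. Indeed, take $g$ to agree with $g_0$ along the hyperplane and to be sufficiently concentrated on it in the normal direction. So no hyperplane contains $U$, and $\Sigma_U$ is nonsingular.

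Write $G=G(\Sigma_U)$. We have $-\ln\det\Sigma_U\le G+N$, so $\ell_U\le3N+G$ on typical points. The points with $\ell_U>r$ carry at most a $2N^{-2}$ share of the weight of $U$. Therefore
$$G=\mathbb E_U\ell_U\le r+2N^{-2}(3N+G),$$
which gives $G\le2r$. ∎

#### 5.1.2 Step 1: Splits Increase the Likelihood

In Steps 1 and 2, fix weights $w_i\in[0,1]$ with $\sum_iw_i\ge N^{-4}n$. Fix also any set of typical points. Call these points *good* and all other points *bad*. Write $V^\circ$ for the good part of a node $V$. Call $V$ *contaminated* if bad points carry more than a $\rho$ share of its weight. Define
$$\Phi(V)=\begin{cases}m(V^\circ)\,G(\Sigma_{V^\circ})&\text{if }m(V^\circ)\ge N^{-7},\\0&\text{otherwise.}\end{cases}$$
By Lemma 5.1, this is well defined, and
$$0\le\Phi(V)\le2r\,m(V).\tag{4}$$

**Lemma 5.2 (Gain of a split).** Suppose an uncontaminated node $V$ is split into $E$ and $F$ with parameter $t$. Let $\Delta=\Phi(E)+\Phi(F)-\Phi(V)$. Then $\Delta\ge-m(E)$. If $E$ is uncontaminated, then $\Delta\ge t\,m(E)/20$.

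*Proof.* If $E^\circ$ is empty, then $E$ is contaminated and $\Delta=0$. Assume that $E^\circ$ is nonempty.

Since $b$ is a median and $\rho\le1/8$, the good points with $q\le b$ have weight at least $\frac38m(V)\ge\frac3{8N}$. They all lie in $F$. In particular, $m(V^\circ)\ge m(F^\circ)\ge N^{-7}$.

Let $a=\mathbb E_{E^\circ}q$, so that $a\ge b+t$. The quantity $a-q$ averages to zero on $E^\circ$. It is positive on $F$, and it is at least $t$ where $q\le b$. Hence
$$\mathbb E_{E^\circ}q-\mathbb E_{V^\circ}q\ge3t/8 .$$
Put $Y=\Sigma_{V^\circ}^{-1/2}\Sigma_{E^\circ}\Sigma_{V^\circ}^{-1/2}$ and $M=\Sigma_V^{-1/2}\Sigma_{V^\circ}^{1/2}$. The left-hand side above equals $\langle M^\top AM,\,Y-I\rangle$. Because $\Sigma_{V^\circ}\preceq\frac87\Sigma_V$, we have $\|M^\top AM\|_F\le\frac87$. By Cauchy–Schwarz,
$$\|Y-I\|_F\ge t/4\ge1.\tag{5}$$

Let $\ell=\ell_{V^\circ}$. Then $\Phi(V)=m(E^\circ)\mathbb E_{E^\circ}\ell+m(F^\circ)\mathbb E_{F^\circ}\ell$. By (3), the second term is at most $\Phi(F)$. Thus
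$$\Delta\ge\Phi(E)-m(E^\circ)\,\mathbb E_{E^\circ}\ell .$$

**(Case A) $m(E^\circ)\ge N^{-7}$.** By (3), (2) and (5), we get $\Delta\ge m(E^\circ)G(Y)\ge t\,m(E^\circ)/16$.

**(Case B) $m(E^\circ)<N^{-7}$.** Now $\Phi(E)=0$, and
$$-\mathbb E_{E^\circ}\ell=\operatorname{tr}Y-\operatorname{tr}\Sigma_{E^\circ}+\ln\det\Sigma_{V^\circ}\ \ge\ \Big(\frac t4-\sqrt N\Big)-2N-(2r+N)\ \ge\ \frac t4-4N .$$
The three terms are bounded using, in order, $\operatorname{tr}Y\ge\|Y\|_F$ together with (5), typicality, and Lemma 5.1.

If $t\ge32N$, it follows again that $\Delta\ge t\,m(E^\circ)/16$. If $t<32N$, then $m(E)\ge t^{-3}/N\ge N^{-5}$. In that case $E$ is contaminated, and $\Delta\ge-4N^{-6}\ge-m(E)$.

This proves the first claim in all cases. If $E$ is uncontaminated, we have shown that $\Delta\ge t\,m(E^\circ)/16$. The second claim then follows from $m(E^\circ)\ge\frac78m(E)$. ∎

#### 5.1.3 Step 2: Much of the Weight Reaches Regular Leaves

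**Lemma 5.3 (Decomposition).** Suppose bad points carry at most a $\rho/4$ share of the total weight. Then uncontaminated regular leaves carry at least a $1/4$ share.

*Proof.* For the analysis, cut the tree at the first contaminated node on each path. The terminal nodes of the remaining tree partition the points. By Lemma 5.1, an uncontaminated node with $m(V)\ge1/N$ has $\Sigma_V$ nonsingular. So each terminal node is of one of three kinds:

- contaminated;
- uncontaminated with $m(V)<1/N$, which we call *small*;
- an uncontaminated regular leaf.

Contaminated terminal nodes have total weight at most $1/4$. It remains to show that the total weight $m_0$ of the small nodes is at most $1/2$.

Let $\mathcal S$ be the set of splits in the remaining tree whose child $E$ is uncontaminated. For all other splits, the children $E$ are terminal and hence disjoint, so their weights sum to at most $1$. The gains $\Delta$ telescope, and by (4) they sum to at most $2r$. Lemma 5.2 therefore gives
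$$\sum_{\mathcal S}t\,m(E)\le20(2r+1)\le60r.\tag{6}$$

Along the path to a small node, the quantities $\ln(m(\text{parent})/m(\text{child}))$ sum to at least $\ln N$. Such a path visits only uncontaminated nodes. Summing over small nodes with their weights gives
$$m_0\ln N\le\sum_{\text{uncontaminated children}}m(\text{child})\ln\frac{m(\text{parent})}{m(\text{child})}.$$
A child $F$ contributes at most $m(E)$, because $\ln x\le x-1$. A child $E$ contributes at most $3m(E)\ln t$, and only if its split is in $\mathcal S$. The function $(1+3\ln t)/t$ is decreasing for $t\ge4$. By (6) and (1),
$$m_0\ln N\le1+\sum_{\mathcal S}m(E)(1+3\ln t)\le1+60r\,\frac{1+3\ln\Lambda}{\Lambda}\le1+\frac{\ln N}4 .$$
Hence $m_0\le1/2$. ∎

#### 5.1.4 Step 3: Regular Leaves Give Weak Hypotheses

This step makes no assumption on the sample.

**Lemma 5.4.** Let $V$ be a regular leaf of a heavy pair. Then $R_V$ is defined by at most $N^{19}$ quadratic inequalities. Suppose in addition that an affine function $f$ satisfies $\Pr_V[sf(x)\le0]\le\rho$. Then $\frac1n\sum_iw_is_ih_V(x_i)\ge\omega$.

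*Proof.* Each non-negligible split on the path to $V$ multiplies the weight by at most $1-N^{-18}$. Since $m(V)\ge1/N$, there are at most $N^{18}\ln N$ such splits. This proves the first claim.

Next we show that the points of positive weight in $R_V$ are exactly the points of $V$ with $|z_V|\le N^2$. Consider a negligible split at an ancestor $U$ of $V$. Its parameter satisfies $t>N^6$. Its child $E$ has weight less than $1/N$, so the path continues to $F$. We have $|q|\le|z_U|^2$, and thus $|b|\le2\mathbb E_U|q|\le2N$. So every point of $E$ has $|z_U|^2\ge N^6-2N$. Since $\Sigma_V\preceq N\Sigma_U$, such a point has $|z_V|^2\ge|z_U|^2/N>N^4$, and it lies outside $R_V$. Thus omitting the negligible splits admits no extra points of positive weight. It follows that
$$\frac1n\sum_iw_is_ih_V(x_i)=\frac{\sum_iw_i}{n}\cdot m(V)\cdot\frac{|u_V|}{N^2}\ge N^{-7}|u_V|.\tag{7}$$

It remains to bound $|u_V|$ from below. As $V$ is regular, its form $q$ satisfies
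$$\operatorname{Var}_Vq\le\mathbb E_V(q-b)^2\le\Lambda^2+\int_\Lambda^\infty2t\cdot2t^{-3}\,dt\le\Lambda^2+1 .$$
Rescale $f$ by a positive constant so that $f=v\cdot z_V$ for a unit vector $v$. Then $\mathbb E_Vf^2=1$. The matrix $vv^\top$ is a candidate in Step 2 of Algorithm 1, so $\mathbb E_Vf^4\le\Lambda^2+2\le2\Lambda^2$. By Hölder's inequality, $\mathbb E_V|f|\ge1/(\sqrt2\Lambda)$. By Markov's inequality, $\Pr_V[|z_V|>N^2]\le N^{-3}$. Applying Cauchy–Schwarz to the points with $sf\le0$ and to the points with $|z_V|>N^2$, we get
$$|u_V|\ge v\cdot u_V\ge\mathbb E_V|f|-2\sqrt\rho-N^{-3/2}\ge\frac1{4\Lambda}.$$
Together with (7) and $\Lambda\le N$, this proves the lemma. ∎

#### 5.1.5 Step 4: Bounding the Error

**Termination.** Consider the loss
$$\frac1n\sum_i\ln\Big(1+\sum_{l\ne y_i}e^{-H_{y_il}(x_i)}\Big).$$
It is nonnegative and initially equals $\ln k$. Along an update, its initial derivative is $-\frac1n\sum_iw_is_ih_V(x_i)\le-\omega$, and its second derivative is at most $1/4$. So each round decreases it by at least $\omega^2/2$. Algorithm 2 thus stops within $N^{19}$ rounds.

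**Training error.** Fix a linear classifier $W$ with error at most $\mathrm{opt}+N^{-4}$. With probability at least $1-\delta/3$, its error on the uncorrupted sample is at most $\mathrm{opt}+2N^{-4}$. Let the good points be the typical points on which $W$ is correct. By Lemma 5.1, the fraction of bad points is
$$\kappa\le\mathrm{opt}+\eta+3N^{-4}.$$

Consider the final round, and let $\Pi=\frac1n\sum_i\sum_{l\ne y_i}\pi_{il}$. In every heavy pair $j<l$, bad points carry more than a $\rho/4$ share of the weight. Otherwise Lemma 5.3 would give an uncontaminated regular leaf. Lemma 5.4, applied with $f=(W_j-W_l)\cdot\bar x$, would then show that the algorithm does not stop.

Each $\pi_{il}$ is a weight in exactly one pair. The pairs that are not heavy contribute at most $N^{-2}$ to $\Pi$. Since $\sum_l\pi_{il}\le1$, the bad points contribute at most $\kappa$. Therefore
$$\kappa\ge\frac\rho4\,(\Pi-N^{-2}).\tag{8}$$
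If $h$ errs on example $i$, then $H_{y_il}(x_i)\le0$ for some $l$, and so $\sum_l\pi_{il}\ge1/2$. The training error is thus at most
$$2\Pi\le512\Lambda^2\kappa+2N^{-2}.\tag{9}$$

**Generalization.** If a class of sets has $P$ real parameters and a membership test with $T$ arithmetic operations and comparisons, then its VC dimension is $O(PT)$ [GJ95]. The output $h$ is built from at most $N^{19}$ weak hypotheses. Each consists of an affine function and at most $N^{19}$ quadratic inequalities. So the error sets of all possible outputs have VC dimension $N^{O(1)}$, independently of $n$ and $\Lambda$.

With probability at least $1-\delta/3$, every possible output therefore has true error within $N^{-2}$ of its error on the uncorrupted sample. The latter exceeds its training error by at most $\eta$. By (9) and $\Lambda\le N$,
$$\mathrm{Err}_D(h)\le512\Lambda^2\kappa+\eta+3N^{-2}\le513\Lambda^2(\mathrm{opt}+\eta)+1/N .$$
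This proves Theorem 4.4. ∎

### 5.2 Proofs of Theorems 4.1 and 4.2

We first give a sufficient condition for tameness.

**Lemma 5.5.** Let $g_0=\mathcal N(0,I)$ and $L,R,s\ge1$. Suppose $\mu$ has the following properties.

- **(P1)** Its projection on every $j$-dimensional subspace has density at most $L^j$.
- **(P2)** For every symmetric matrix $A$ and vector $c$, each of the inequalities
$$x^\top Ax-\operatorname{tr}A\le R\|A\|_F+R^2\|A\|_{\mathrm{op}},\qquad c\cdot x\le R|c|$$
fails with probability at most $e^{-s}$.

Let $K=(6L)^4$. Then $\mu(\ell_g>5KR^2+4s)\le4e^{-s}$ for every Gaussian $g$.

*Proof.* Both properties are invariant under rotations. So we may assume that $g$ has mean $\theta$ and inverse covariance $\operatorname{diag}(p_1,\dots,p_d)$. Then
$$\ell_g(x)=\sum_i\big[x_i^2-p_i(x_i-\theta_i)^2+\ln p_i\big].$$
Let $J=\{i:p_i>K\}$. We bound the terms inside and outside $J$ separately, excluding four events of probability at most $e^{-s}$ each.

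By (P2), $\sum_{i\in J}x_i^2\le2|J|+2R^2$. So the terms in $J$ sum to at most $2R^2+Z$, where
$$Z=\sum_{i\in J}\big[2+\ln p_i-p_i(x_i-\theta_i)^2\big].$$
By (P1) and a Gaussian integral, $\mathbb E\,e^{Z/4}\le\prod_{i\in J}2\sqrt{\pi e}\,L\,p_i^{-1/4}\le1$. Hence $Z\le4s$, except with probability $e^{-s}$.

For $i\notin J$, put $a_i=1-p_i$ and $c_i=p_i\theta_i$. The $i$-th term equals
$$a_i(x_i^2-1)+2c_ix_i-c_i^2/p_i-(p_i-1-\ln p_i).$$
Here $|a_i|\le K$ and $p_i-1-\ln p_i\ge a_i^2/(4K)$. By two applications of (P2), these terms sum to at most
$$KR^2+\Big(R|a|-\frac{|a|^2}{4K}\Big)+\Big(2R|c|-\frac{|c|^2}K\Big)\le3KR^2 .$$
Adding the two bounds proves the lemma. ∎

*Proof of Theorem 4.2.* Tameness and smoothness are preserved by invertible affine maps. So we may assume that $\mu$ has mean $0$ and covariance $I$. We use the following known facts.

- Projections of an isotropic log-concave distribution are isotropic and log-concave. By the slicing theorem, an isotropic log-concave density on $\mathbb R^j$ is at most $L^j$ for an absolute constant $L$ [KL25]. This gives (P1).
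- For independent coordinates with densities at most $\beta$, (P1) holds with $L=O(\beta)$ [RV15].
- Both families in Definition 3.2 have subgaussian linear forms. They also satisfy the Hanson–Wright inequality
$$\Pr\big[|x^\top Ax-\operatorname{tr}A|>t\big]\le2\exp\big(-c_\beta\min\{t^2/\|A\|_F^2,\ t/\|A\|_{\mathrm{op}}\}\big).$$
For product distributions this is [RV13]. For strongly log-concave distributions it follows from Gaussian concentration and [Ada15]. Hence (P2) holds with $R=O_\beta(\sqrt s)$.
- An isotropic log-concave distribution has Poincaré constant $\psi^2=O(\ln(d+1))$ [Kla23]. This implies $\|f-\mathbb Ef\|_p\le Cp\psi\,\||\nabla f|\|_p$ for $p\ge2$ and locally Lipschitz $f$ (see [Mil09]).

Applying the last fact to $|Ax|$, and then to $x^\top Ax$, gives
$$\|x^\top Ax-\operatorname{tr}A\|_p\le2Cp\psi\big(\|A\|_F+Cp\psi\|A\|_{\mathrm{op}}\big).$$
It also gives $\|c\cdot x\|_p\le Cp\psi|c|$. By Markov's inequality with $p=\max\{2,s\}$, every isotropic log-concave distribution satisfies (P2) with $R=O(s\sqrt{\ln(d+1)})$.

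Take $s=\ln(4N^{13}/\sigma)$. By Lemma 5.5 and smoothness, $D_X$ is $(r,N^{-13})$-tame, where
$$r=O_\beta(\ln(N/\sigma))\ \text{ in part 1},\qquad r=O\big(\ln(d+1)\ln^2(N/\sigma)\big)\ \text{ in part 2}.$$
In both cases $r^2\le N$ if $C_0$ is large enough. Put $u'=1+r/\ln N$. Then some power of two $\Lambda=O(u'\ln(2u'))$ lies in $[4,N]$ and satisfies (1).

Run Algorithm 2 for every power of two in $[4,N]$, and keep the output with the smallest training error. This output satisfies (9) for the above $\Lambda$, and the generalization bound covers all runs at once. So the bound of Theorem 4.4 applies to it. Finally, $u'=O_\beta(u)$ in part 1 and $u'=O(\ln^2(N/\sigma))$ in part 2. ∎

*Proof of Theorem 4.1.* Apply part 1 of Theorem 4.2 with $N$ a large constant multiple of $\max\{d,k,1/\varepsilon,1/\sigma\}$. Then $u\le2$. ∎

### 5.3 Proof of Proposition 4.5

Let the features lie in $\{\pm1\}^{d_0}$, with $d_0$ large. Every halfspace on this cube has a strict representation with integer weights of size $2^{O(d_0\ln d_0)}$ [Mur71]. Adding independent uniform noise from $[0,2^{-d_0^2}]^{d_0}$ does not change its predictions, so it does not increase $\mathrm{opt}$.

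The perturbed features have density at most $2^{d_0^3}$. The standard Gaussian density is $e^{-O(d_0)}$ on their support. Hence they are $e^{-d_0^4}$-smooth. Append independent Gaussian coordinates until the dimension is $d=\lceil d_0^{4/c}\rceil$, and run the assumed learner.

Each fixed value of the added randomness turns its output into a classifier on the cube. The average error of these classifiers is at most $\alpha\cdot\mathrm{opt}+\varepsilon$. Trying $O(1/\varepsilon)$ random values and validating on fresh examples finds one with error $\alpha\cdot\mathrm{opt}+O(\varepsilon)$, with high constant probability. Rescaling $\varepsilon$ completes the proof. ∎

## 6 Extension to Testable Learning

In testable learning, an algorithm may reject its input, but it must be accurate whenever it accepts [RuV23]. A *universal* tester-learner must accept a whole family of distributions [GKSV23]. Algorithm 2 gives one that accepts every tame distribution. Let it *accept* if, in its final round, regular leaves carry at least a $1/4$ share of the weight of every heavy pair.

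**Theorem 6.1.** Let $\eta=0$, $N\ge\max\{d+1,k,N_0\}$ and $\Lambda\in[4,N]$. With $N^{O(1)}\ln(2/\delta)$ examples, each of the following holds with probability at least $1-\delta$.

1. For any distribution $D$, if the algorithm accepts, then $\mathrm{Err}_D(h)\le513\Lambda^2\,\mathrm{opt}+1/N$.
2. If the hypotheses of Theorem 4.4 hold, then the algorithm accepts.

*Proof.* For part 1, take $W$ as in Step 4, and let $\kappa$ be its training error. The algorithm has stopped, so by Lemma 5.4, $W$ errs on more than a $\rho$ share of every regular leaf. If the algorithm accepts, then $W$ errs on at least a $\rho/4$ share of every heavy pair. This gives (8). The rest of Step 4 makes no assumption on $D$.

For part 2, let the good points be all typical points. By Lemma 5.1, bad points carry at most a $2N^{-9}\le\rho/4$ share of any heavy pair. Lemma 5.3 now shows that the algorithm accepts. ∎

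With the parameters of Theorem 4.1, this is a fully polynomial-time tester-learner with error $O(\mathrm{opt})+\varepsilon$. It accepts every $\sigma$-fraction of every Gaussian.

## 7 Limitations and Conclusion

An upper bound on the density relative to an unknown Gaussian suffices for constant-factor agnostic learning of linear classifiers in polynomial time. No lower bound on the density is needed, and the population does not have to be identifiable.

The result has three main limitations. First, the learner is improper. Second, the approximation constant and the degree of the polynomial are large, and we have not optimized them. Third, for general log-concave references we prove only a polylogarithmic factor, because exponential tails allow a Gaussian fit to gain a squared logarithm in likelihood. We do not know whether a constant factor is possible for all such references in fully polynomial time. We also do not know whether the constant in Theorem 4.1 can be brought arbitrarily close to $1$.
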